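\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\cA{\mathcal A}
\def\cS{\mathcal S}
\def\cM{\mathcal M}

\title{\LARGE\bf The Approximation Threshold of Chance Constrained
Stochastic Shortest Path, and How One Bit of Memory Removes It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety-critical planners often have to return a deterministic policy whose
probability of failure is bounded. The best deterministic Markov policy for
this Chance-Constrained Stochastic Shortest Path problem (CC-SSP) is given by
an integer program, and it has been open how well that program can be
approximated. We first determine the answer when a failure ends the run. Cost
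within a factor $\alpha_0$ of the optimum and risk within a factor $\alpha_1$
of the budget can be obtained in polynomial time if
$1/\alpha_0+1/\alpha_1\le1$, and are NP-hard to obtain otherwise. Second, we
show that a single bit of memory removes this threshold. For every fixed
$\epsilon>0$, a deterministic policy with one bit that is within $1+\epsilon$
in both cost and risk can be computed in quasi-polynomial time. The proof
includes a purification theorem whose error does not depend on the horizon.
Third, three memory states give the same guarantee in polynomial time, and
$d+2$ states handle any fixed number $d$ of constraints. The results hold for
arbitrary transition functions, and also for expected-cost constraints.
\end{abstract}

\section{Introduction}

In the Constrained Stochastic Shortest Path problem (C-SSP), an agent in a
Markov Decision Process (MDP) minimizes one expected cost while keeping others
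within budgets. In the chance-constrained version (CC-SSP), the budgets bound
probabilities of failure. If the agent may randomize, C-SSP is a linear program
(LP) over flows \cite{altman}. A vehicle, however, should not meet its safety
requirement by tossing a coin between a reckless plan and a cautious one, and
so planners ask for deterministic policies. Optimizing over these is NP-hard
\cite{feinberg}, and the usual tool is an integer linear program (ILP)
\cite{dolgov,delgrange}. Alyassi and Khonji \cite{ak} give such an ILP for
CC-SSP, together with a rounding heuristic. They ask for a polynomial-time
algorithm with a guaranteed approximation ratio.

Existing positive results restrict the model or enlarge the policy. With
deterministic transitions, the problem has a fully polynomial approximation
scheme \cite{hassin}. Khonji \cite{khonji} studies schemes for MDPs in which
each state shares its future with few other states. For general transitions,
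McMahan gives a fully polynomial scheme for one constraint \cite{mc24} and
bicriteria schemes for a fixed number of constraints \cite{mc25}. These compete
with all history-dependent deterministic policies, but their output carries a
rounded value or budget as memory. The number of memory states grows with the
instance and the accuracy, and the output is not a solution of the ILP. On the
negative side, exact optimization over deterministic policies with no or
bounded memory is NP-hard \cite{feinberg,delgrange}. A constant hardness gap is
known for stationary policies when every subprocess has its own constraint
\cite{gan}. These results leave two questions open: what can be achieved
without memory, and how much memory does an approximation scheme need?

We make three contributions. First, we find the exact approximation threshold
for deterministic Markov policies (Theorem~\ref{th:threshold}). Unless
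P${}={}$NP, no polynomial-time algorithm has better factors than minimizing a
weighted sum of the criteria. For utility maximization, the form in which
\cite{ak} poses its question, no constant ratio is possible even if a risk
budget of $1\%$ is relaxed to $99\%$ (Corollary~\ref{cor:max}). Second, and
this is the main result, we show that one bit of memory gives a
quasi-polynomial approximation scheme for one constraint
(Theorem~\ref{th:bit}). Third, we give a polynomial-time scheme with $d+2$
memory states for $d$ constraints (Theorem~\ref{th:ptas}). In both schemes the
memory is independent of the number of states, the horizon, the budgets and the
accuracy. Both are measured against the ILP optimum and may exceed the budgets
by a factor $1+\epsilon$.

\section{CC-SSP with Markov Policies}

This section gives (A) the model and the notion of approximation, and (B) the
threshold for policies without memory.

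\subsection{Problem Definition}

An instance is a tuple
$\langle\cS,\cA,T,s_0,h,(C^j,P^j)_{j=0}^d\rangle$ with rational data, where
\begin{itemize}
\item $\cS$ is a finite set of time-stamped states, divided into layers
$\cS_0=\{s_0\},\cS_1,\dots,\cS_h$;
\item $\cA$ is a finite set of actions;
\item $T(s,a,\cdot)$ is a distribution on $\cS_{t+1}$ for $s\in\cS_t$, $t<h$;
\item $C^j(s,a)\ge0$ is the cost of a step under criterion $j$;
\item $P^j>0$ is the budget for criterion $j$.
\end{itemize}
Criterion $0$ is the objective, and there are $k=d+1$ criteria in all. We write
$C^j(\pi)$ for the expected total cost of a policy $\pi$, $C(\pi)$ for the
vector of these costs, and $N$ for the encoding length of the instance.

Suppose that a failure ends the run, by moving it to cost-free absorbing
states. Let $C^j(s,a)$ be the probability that the step causes a failure of
type $j$. Then $C^j(\pi)$ is the execution risk of \cite{ak}, so the model
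covers both C-SSP and CC-SSP with terminal failures. Section~\ref{sec:cont}
treats runs that continue after a failure.

A \emph{policy with $M$ memory states} has a fixed initial memory state. It
chooses its action from the current state and memory. It chooses its next
memory from the current state, the memory and the next state. Both choices are
deterministic. The case $M=1$ gives the deterministic Markov policies, which
are the solutions of the ILP. The case $M=2$ is one bit.

An \emph{$(\alpha_0,\dots,\alpha_d)$-approximation} receives an instance in
which some unknown deterministic Markov policy $\pi^*$ has
$C^j(\pi^*)\le P^j$ for all $j$. It must return a policy $\pi$ with
\begin{equation}
C^j(\pi)\le\alpha_jP^j,\qquad j=0,\dots,d.
\end{equation}
If all $\alpha_j=1+\epsilon$, we call it a $(1+\epsilon)$-approximation. To
minimize $C^0$, run it with $P^0$ ranging over the powers of $1+\epsilon$
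between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$, and keep the best
output that meets the relaxed constraints. This loses one more factor
$1+\epsilon$.

\subsection{Approximation Threshold}

\begin{theorem}\label{th:threshold}
Fix $d\ge1$ and rationals $\alpha_0,\dots,\alpha_d\ge1$. There is a
polynomial-time $(\alpha_0,\dots,\alpha_d)$-approximation by deterministic
Markov policies if
\begin{equation}\label{eq:threshold}
\sum_{j=0}^d 1/\alpha_j\le1.
\end{equation}
Otherwise there is none unless P${}={}$NP, even for CC-SSP with terminal
failures and two actions per state.
\end{theorem}

The positive half is the standard weighted-sum argument (see \cite{bazgan}).
The negative half rests on the following gap.

\begin{lemma}\label{lem:gap}
Fix a rational probability vector $(p_0,\dots,p_d)$ and a rational
$\epsilon\in(0,1/4)$. For CC-SSP with terminal failures and two actions per
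state, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some deterministic Markov policy has $C^j\le p_j+3\epsilon$ for all $j$.
\item Every deterministic Markov policy has $C^j\ge1-4\epsilon$ for some $j$.
\end{itemize}
\end{lemma}

The proof is in the appendix. Its idea is that runs which meet in a state
cannot be told apart afterwards. A large flow therefore absorbs every small
flow that it crosses, and steering it past many of them is an independent set
problem.

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Backward induction finds a deterministic Markov policy that minimizes
$\sum_jC^j/(\alpha_jP^j)$. Comparison with $\pi^*$ bounds the minimum by
$\sum_j1/\alpha_j$. Under \eqref{eq:threshold}, every term is then at most $1$.

If instead $\sigma=\sum_j1/\alpha_j>1$, take $p_j=1/(\sigma\alpha_j)$ and
$P^j=p_j+3\epsilon$. For small $\epsilon$ we have
$\alpha_jP^j=1/\sigma+3\epsilon\alpha_j<1-4\epsilon$. An approximation would
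thus separate the two cases of Lemma~\ref{lem:gap}.
\end{proof}

\begin{corollary}\label{cor:max}
Fix rationals $0<\Delta\le\Delta'<1$ and $c>0$. For utility-maximizing CC-SSP
with one risk budget $\Delta$, it is NP-hard to find a deterministic Markov
policy with risk at most $\Delta'$ and utility at least $c$ times the ILP
optimum.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:gap} with $d=1$ and $p_1=\Delta-3\epsilon$. In its
instances, each run has total cost $0$ or $1$ under criterion $0$, determined
by its final outcome. Give utility $1$ to the outcome of cost $0$. In the first
case, some policy has risk at most $\Delta$ and utility at least
$\Delta-6\epsilon$. In the second, every policy with risk below $1-4\epsilon$
has utility at most $4\epsilon$. Now take $\epsilon$ small.
\end{proof}

\section{CC-SSP with One Bit of Memory}

\begin{theorem}\label{th:bit}
Let $d=1$ and $\epsilon\in(0,1)$. A $(1+\epsilon)$-approximation by a
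deterministic policy with two memory states can be computed by a Las Vegas
algorithm in expected time $N^{2^{O(1/\epsilon^2)}\log^5N}$.
\end{theorem}

The bit records whether a run is \emph{rigid} or \emph{fluid}. Rigid runs
occupy few states at a time, so their actions can be enumerated. Fluid runs are
spread thinly, so their actions can be chosen by an LP and rounded afterwards.
The bit lets them cross a rigid flow without being absorbed. Below we (A)
define plans of this form, (B) show that every Markov policy yields a sparse
plan, (C) find such a plan, and (D) remove its randomization.

Scale the costs so that every $P^j=1$. Pad the horizon with cost-free steps so
that $h=2^L$ with $L\ge1$. Let $V(s)$ be the least expected total of
$\sum_jC^j$ from $s$, and let $V^*(s)$ be that total under $\pi^*$. Thus
$V\le V^*$ and $V^*(s_0)\le k$. Fix an accuracy $\eta\le1/2$ with $1/\eta$ an
integer. Subsection~\ref{sec:plans} applies to every $k$.

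\subsection{Plans}\label{sec:plans}

A \emph{move} at time $t$ describes the runs that are rigid at time $t$, until
they are next rigid. It consists of
\begin{itemize}
\item masses $m\ge0$ on $\cS_t$, and an action $a(s)$ for each $s$ with
$m(s)>0$;
\item a set $X\subseteq\cS_{t+1}$ on which these runs stay rigid;
\item fluid flows $y(s,a)\ge0$ and rigid arrivals $f(s)\ge0$ on the layers
$t+1,\dots,h-1$.
\end{itemize}
For $s\in\cS_{t+1}$, let $\mathrm{in}(s)=\sum_{s'}m(s')T(s',a(s'),s)$. On later
layers, let $\mathrm{in}(s)=\sum_{s',a}y(s',a)T(s',a,s)$. On the layers
$t+1,\dots,h-1$ we require
\begin{align}
&\textstyle\sum_ay(s,a)+f(s)=\mathrm{in}(s),\label{eq:flow}\\
&f(s)=\mathrm{in}(s)\,\mathbf 1[s\in X]\quad\text{if }s\in\cS_{t+1}.
\label{eq:whole}
\end{align}
Eqn.~\eqref{eq:whole} says that rigid runs cannot be divided fractionally. The
cost vector of the move is
\[
\sum_sm(s)C(s,a(s))+\sum_{s,a}y(s,a)C(s,a).
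\]
Its \emph{load} at a state $s$ is $V(s)\sum_ay(s,a)$, and its load at a
transition $(s,a,s')$ is $y(s,a)T(s,a,s')V(s')$. We call states and transitions
\emph{sites}. There are at most $N$ of them.

The \emph{plan graph} $G_K$ has levels $0,\dots,h$. Put $\theta=1+\eta/(2h)$,
so that $\theta^h\le1+\eta$, and let $T_{\min}$ be the least positive
transition probability. A vertex of level $t$ is a pair $(g,c)$, where
\begin{itemize}
\item $g$ is a vector on $\cS_t\cup\dots\cup\cS_{h-1}$ with at most $K$ nonzero
entries, each a power of $\theta$ in $[T_{\min}^h,2]$;
\item $c\in[0,2]^k$ has entries that are multiples of $\eta/h$.
\end{itemize}
Here $g$ bounds the rigid arrivals scheduled by earlier moves, and $c$ bounds
the cost of those moves.

An edge from $(g,c)$ to a vertex $(g',c')$ of the next level sets
$m=g|_{\cS_t}$. It specifies the actions $a(\cdot)$ and a set
$X\subseteq\cS_{t+1}\cap\operatorname{supp}g'$. Its \emph{polytope} consists of
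the pairs $(y,f)$ that complete a move of cost at most $c'-c$ and satisfy
\begin{equation}\label{eq:front}
g(s)+f(s)\le g'(s)\quad\text{on the layers }t+1,\dots,h-1.
\end{equation}
Edges with empty polytopes are deleted. The graph has size
$(N/\eta)^{O(K+k)}$.

A \emph{plan} is a path from $(\mathbf 1_{s_0},0)$ at level $0$ to
$(0,(1+2\eta)\mathbf 1)$ at level $h$, with a point in the polytope of each
edge. Its load at a site is the sum of the loads of its moves. Following a few
tokens through an acyclic graph goes back to \cite{fhw}. Here the tokens can
also dissolve and form again much later.

Every plan defines an acyclic MDP $\cM$ with three kinds of nodes.
\begin{itemize}
\item There is a rigid copy of each $s\in\operatorname{supp}m_t$, with the
single action $a(s)$. The successor $s'$ is entered as rigid if $s'\in X_t$,
and as fluid otherwise.
\item There is a fluid copy of each state $s$, with all actions. Action $a$
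leads to a node $(s,a,s')$ with probability $T(s,a,s')$.
\item At $(s,a,s')$ there is a cost-free choice between the fluid copy of $s'$
and its rigid copy, if the latter exists.
\end{itemize}
The initial node is the rigid copy of $s_0$. A deterministic Markov policy of
$\cM$ is a policy with two memory states for the original instance, with the
same costs.

\begin{lemma}\label{lem:real}
The MDP $\cM$ has a stochastic policy with every $C^j\le1+2\eta$. Its rigid
masses are at most $m_t$, and its fluid flows are at most $\sum_ty_t$.
\end{lemma}

\begin{proof}
At a fluid $s$, choose $a$ in proportion to $\sum_ty_t(s,a)$. When a fluid run
enters $s\in\cS_u$, make it rigid with probability
$\sum_{t\le u-2}f_t(s)/\sum_{t\le u-2}\mathrm{in}_t(s)$. Nodes with a zero
denominator are never reached.

Assume the bounds on layer $u-1$. By \eqref{eq:flow} and \eqref{eq:whole}, the
fluid mass at $s\in\cS_u$ is at most $\sum_{t,a}y_t(s,a)$, and the rigid mass
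is at most $\sum_{t<u}f_t(s)$. By \eqref{eq:front}, the latter is at most
$m_u(s)$. This proves the bounds by induction. Costs are non-negative, so the
policy costs no more than the sum of the moves.
\end{proof}

Conversely, $\pi^*$ can be cut into moves. A \emph{marking} gives, for each
$t$, a set $D_t\subseteq\cS_{t+1}\cup\dots\cup\cS_{h-1}$. A run of $\pi^*$ is
rigid at time $0$. If it is rigid at time $t$, it is next rigid at its first
visit to $D_t$. The resulting probabilities form moves $(m_t^*,y_t^*,f_t^*)$
whose costs sum to $C(\pi^*)$. The \emph{frontiers} of the marking are
$g_0^*=\mathbf 1_{s_0}$ and, for $u\ge1$, the restriction $g_u^*$ of
$\sum_{t<u}f_t^*$ to the layers $u,\dots,h-1$.

\begin{lemma}\label{lem:grid}
If every frontier has at most $K$ nonzero entries, then $G_K$ contains a plan
with $X_t=\cS_{t+1}\cap\operatorname{supp}f_t^*$ and
$(m_t,y_t,f_t)\le(1+\eta)(m_t^*,y_t^*,f_t^*)$ for all $t$.
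\end{lemma}

\begin{proof}
Obtain $g_t$ by rounding the nonzero entries of $\theta^tg_t^*$ up to powers of
$\theta$. Then $g_t\le\theta^{t+1}g_t^*$. Route $m_t=g_t|_{\cS_t}$ by $\pi^*$
until it reaches $D_t$. This routing is linear and monotone in $m_t$, so the
move is at most $\theta^{t+1}$ times the original one. On the layers after $t$,
\[
g_t+f_t\le\theta^{t+1}g_{t+1}^*\le g_{t+1},
\]
which is \eqref{eq:front}. The moves cost at most $1+\eta$ in each criterion.
Rounding the cost of each move up to a multiple of $\eta/h$ adds at most
$\eta$.
\end{proof}

\subsection{Sparse Plans}

We need a marking with both small loads and sparse frontiers. It is not enough
to make a run rigid whenever it visits a heavily used state. Fluid runs may
join a rigid flow a little at each step, and a frontier then has order $h$
entries. We instead let runs become rigid only in large batches, grouped by the
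time at which they were last rigid.

\begin{lemma}\label{lem:sparse}
Let $k=2$ and $\beta\in(0,1)$. If $K\ge4L/\beta$, then $G_K$ contains a plan
whose load is at most $2L\beta$ at every site.
\end{lemma}

\begin{proof}
For $1\le u<h$, partition $\{0,\dots,u-1\}$ into its maximal dyadic intervals.
There are at most $L$ of them, which we call the \emph{blocks} of $u$. The
\emph{origin} of a run at time $u$ is the last time before $u$ at which it was
rigid. We define the marking by induction on $u$. For a block $I$ of $u$ and
$s\in\cS_u$, let $E_{I,s}$ be the event that the run of $\pi^*$ is at $s$ with
origin in $I$. Call $s$ a \emph{station} of $I$ if
\[
\Pr(E_{I,s})\,V^*(s)\ge\beta .
\]
In that case, put $s$ in $D_t$ for every $t\in I$.

We first count the stations of a fixed interval $I$, over all layers. If
$E_{I,s}$ occurs at a station, the run becomes rigid at a time after $I$, and
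its origin never lies in $I$ again. The events $E_{I,s}$ for the stations of
$I$ are therefore disjoint. Since $\pi^*$ is Markov, $\Pr(E_{I,s})V^*(s)$ is
the expected cost incurred from $s$ onward on $E_{I,s}$. These terms sum to at
most $V^*(s_0)\le2$. Hence $I$ has at most $2/\beta$ stations.

Now let $u\ge1$ and $g_u^*(s)>0$, with $s\in\cS_v$ and $v\ge u$. Then $s$ is a
station of a block $I$ of $v$ that contains a time before $u$. If
$I\subseteq\{0,\dots,u-1\}$, then $I$ is also a block of $u$. Otherwise $I$ is
one of the $L$ proper dyadic intervals that contain $u-1$. So $g_u^*$ has at
most $2L\cdot2/\beta$ nonzero entries.

Finally, the fluid probability at $s$ is the sum of $\Pr(E_{I,s})$ over the
blocks of which $s$ is not a station. Its product with $V^*(s)$ is less than
$L\beta$. Both $V(s)$ and $T(s,\pi^*(s),s')V(s')$ are at most $V^*(s)$, so all
loads are less than $L\beta$. Lemma~\ref{lem:grid} at most doubles them.
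\end{proof}

\subsection{Finding a Plan}

It remains to find a path under many additive constraints, one for each site.
We use the tree LP and rounding that Li, Xu and Zhang \cite{lxz} developed for
robust shortest paths. The only change is that each edge offers a polytope of
loads. The appendix has a complete proof.

\begin{lemma}\label{lem:search}
If $G_K$ contains a plan with all loads at most $B$, then a plan with all loads
at most $2LB\ln(6N)$ can be found in expected time $(N/\eta)^{O((K+k)L)}$.
\end{lemma}

\subsection{Purification}

Small loads do not justify sampling one action independently at each state.
Suppose that every layer has $1/\delta$ states, that the run starts uniformly,
and that the policy selects the next state uniformly. Every state is visited
with probability $\delta$. Yet the sampled policy is a composition of random
maps, and over a long horizon it merges all runs into one.

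The next theorem gives a rounding with no dependence on the horizon. Exact
purification is known when the initial distribution and all transitions are
atomless \cite{fp}. Here the MDP is finite, and only one policy is assumed to
be spread out. Confluent flows \cite{confluent} are a related rounding problem
with deterministic transitions.

\begin{theorem}\label{th:pure}
Consider a finite acyclic MDP with non-negative costs $C^0,C^1$. Let $W(z)$ be
the least expected total of $C^0+C^1$ from node $z$. Let $\eta\le1/2$ and
\begin{equation}\label{eq:delta}
\delta=\eta^2\,2^{-\lceil2/\eta^2\rceil}.
\end{equation}
Suppose that some stochastic policy has $C^0,C^1\le1$, and that its visit
probabilities satisfy $x(z)W(z)\le\delta$ at every node with more than one
action. Then a deterministic Markov policy with $C^0,C^1\le1+8\eta$ can be
computed in polynomial time.
\end{theorem}

\begin{proof}
Call a node with more than one action a decision node. We find a set of actions
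on which \emph{every} policy has a good weighted cost. We then choose among
these actions to control one criterion.

\emph{Choosing a capacity.} For $\kappa\ge\delta$, let $\Phi(\kappa)$ be the
minimum of
\[
\max\{C^0(x),C^1(x)\}+\eta\big(C^0(x)+C^1(x)\big)
\]
over the flows $x$ of stochastic policies with $x(z)W(z)\le\kappa$ at all
decision nodes. This is an LP. The function $\Phi$ is non-negative and
non-increasing, and $\Phi(\delta)\le1+2\eta\le2$. Hence some
$\kappa=2^i\delta$ with $1\le i\le\lceil2/\eta^2\rceil$ satisfies
\begin{equation}\label{eq:plateau}
\Phi(\kappa/2)-\Phi(\kappa)\le\eta^2,\qquad\kappa\le\eta^2.
\end{equation}
Fix this $\kappa$ and an optimal flow $x$. Both $C^j(x)$ are at most $1+2\eta$.

LP duality gives weights $w_j=\lambda_j+\eta$, with $\lambda\ge0$ and
$\lambda_0+\lambda_1=1$, and prices $p(z)\ge0$ on the decision nodes, such that
$x$ minimizes
\begin{equation}\label{eq:priced}
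w\cdot C(x')+\sum_zp(z)W(z)x'(z)
\end{equation}
over all flows $x'$. The minimum is $\Phi(\kappa)+\kappa|p|$, where
$|p|=\sum_zp(z)$. Weak duality with the same multipliers gives
$\Phi(\kappa/2)\ge\Phi(\kappa)+\kappa|p|/2$. With \eqref{eq:plateau},
\begin{equation}\label{eq:price}
\kappa|p|\le2\eta^2.
\end{equation}

\emph{Tight actions.} Expression \eqref{eq:priced} is the cost of an
unconstrained MDP. Let $Y$ be its optimal value function, and call an action
\emph{tight} if it attains the Bellman minimum. The flow $x$ uses only tight
actions. Let its policy take a tight action at unvisited nodes as well. Every
policy $\pi$ that uses only tight actions minimizes \eqref{eq:priced}. Prices
are non-negative, so
\begin{equation}\label{eq:weighted}
w\cdot C(\pi)\le w\cdot C(x)+\kappa|p|\le w\cdot C(x)+2\eta^2.
\end{equation}
This holds even if $\pi$ violates the capacities.

Next we bound $Y$. Follow from $z$ a policy that attains $W$ at every node. For
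each $z'$, it satisfies $\Pr(\text{visit }z')\,W(z')\le W(z)$. Since also
$w_j\le2$, we get $Y(z)\le(2+|p|)W(z)$. Let $Q$ be the expected total of one
criterion from a decision node $z$, under any policy of tight actions. Since
$w_j\ge\eta$, we have $Q\le Y(z)/\eta$. By \eqref{eq:plateau} and
\eqref{eq:price},
\begin{equation}\label{eq:step}
0\le x(z)\,Q\le\kappa(2+|p|)/\eta\le4\eta.
\end{equation}

\emph{Rounding.} By symmetry, assume $w_0\ge w_1$, so that $w_0\ge1/2$. Start
from the policy of $x$, and process the decision nodes in reverse topological
order. At $z$, replace the action distribution by one action in its support.
The nodes before $z$ are still unchanged, so $z$ is visited with probability
$x(z)$. By \eqref{eq:step}, the replacement changes $C^1$ by at most $4\eta$.
The possible changes average to zero under the old distribution, so one is
non-positive and one is non-negative. Take the former if the current $C^1$
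exceeds $C^1(x)$, and the latter otherwise.

The final policy $\pi$ is deterministic, uses tight actions, and has
$|C^1(\pi)-C^1(x)|\le4\eta$. By \eqref{eq:weighted},
\[
C^0(\pi)\le C^0(x)+\frac{2\eta^2+4\eta w_1}{w_0}\le C^0(x)+6\eta.
\]
Both costs are thus at most $1+8\eta$.
\end{proof}

\begin{algorithm}[t]
\footnotesize
\caption{\texttt{OneBit}$[\eta]$}\label{alg}
\KwIn{An instance with $d=1$ and $P^0=P^1=1$}
\KwOut{A deterministic policy with two memory states}
Set $\delta$ by Eqn.~\eqref{eq:delta}\;
$\beta\leftarrow\delta/(4L^2\lceil\ln(6N)\rceil)$,
$K\leftarrow\lceil4L/\beta\rceil$\;
Find a plan in $G_K$ by Lemma~\ref{lem:search} with $B=2L\beta$\;
Build its MDP $\cM$ and divide the costs by $1+2\eta$\;
\Return the policy of Theorem~\ref{th:pure} for $\cM$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:bit}]
Run Algorithm~\ref{alg}. By Lemmas~\ref{lem:sparse} and~\ref{lem:search}, it
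finds a plan with all loads at most $4L^2\beta\ln(6N)\le\delta$.

The decision nodes of $\cM$ are among the fluid states $s$ and the transitions
$(s,a,s')$. A run may stay fluid forever, so $W$ is at most $V(s)$ at the
former and at most $V(s')$ at the latter. The policy of Lemma~\ref{lem:real}
therefore has $x(z)W(z)\le\delta$ at every decision node. After the costs are
scaled, it satisfies the hypothesis of Theorem~\ref{th:pure}.

The output has both costs at most $(1+2\eta)(1+8\eta)$, which is at most
$1+\epsilon$ for $\eta=1/\lceil18/\epsilon\rceil$. The time bound follows from
$K=2^{O(1/\epsilon^2)}\log^4N$ and $L=O(\log N)$.
\end{proof}

\section{CC-SSP with Several Risk Constraints}

\subsection{A Polynomial-Time Scheme}

With $k$ memory states for the fluid runs, the load constraints are not needed.
We combine the plan graph with two classical tools: mixtures of $k$
deterministic policies \cite{altman}, and the rounding of small items from an
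LP vertex \cite{fc}.

\begin{theorem}\label{th:ptas}
For every $d\ge1$ and $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximation by a
deterministic policy with $d+2$ memory states can be computed in time
$(N/\epsilon)^{O(d^3/\epsilon^2)}$.
\end{theorem}

\begin{proof}
Define a marking by induction on $t$. For $t+1<h$, let $D_t$ contain the states
$s\in\cS_{t+1}$ for which the probability of arriving from a rigid state, times
$V^*(s)$, is at least $\eta^2/2$. These products sum to at most $k$ over the
layer, so $|D_t|\le K:=2k/\eta^2$. By Lemma~\ref{lem:grid}, $G_K$ has a plan in
which each $g_t$ is supported on $\cS_t$ and
\begin{equation}\label{eq:small}
\mathrm{in}_t(s)V(s)\le\eta^2\quad\text{for }s\in\cS_{t+1}\setminus X_t .
\end{equation}
These conditions concern single vertices and edges, so graph search finds such
a plan. In this plan, a fluid run never becomes rigid again.

Keep the rigid actions and the sets $X_t$ of the plan. Let $b$ be the expected
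cost vector incurred while rigid, and let $\mu(s)$ be the probability of
becoming fluid on arrival at $s$. By Lemma~\ref{lem:real} and
\eqref{eq:small}, $\mu(s)V(s)\le\eta^2$, and some flow $x$ with sources $\mu$
has $b+C(x)\le(1+2\eta)\mathbf 1$. Among all flows with these sources, choose
$x$ to minimize
\[
\max_j\big(b_j+C^j(x)\big)+\eta\sum_jC^j(x).
\]
The minimum is at most $(1+2\eta)(1+k\eta)$. By duality, $x$ also minimizes
$w\cdot C$ for some $w\in[\eta,1+\eta]^k$. It thus uses only actions that are
tight for the cost $w\cdot C$.

Write $x$ as a convex combination of the flows of deterministic Markov policies
that are tight at every state. To do so, repeatedly pick such a policy inside
the support and subtract the largest possible multiple of its flow. The cost
vectors of these policies lie in one hyperplane of $\mathbb R^k$. By
Carath\'eodory's theorem, $C(x)$ is a convex combination of the cost vectors of
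$k$ of them, say $\pi_1,\dots,\pi_k$.

Let $v_{s,i}$ be $\mu(s)$ times the cost vector of $\pi_i$ from $s$. Since
$\pi_i$ minimizes $w\cdot C$ from $s$, each entry of $v_{s,i}$ is at most
$\mu(s)(1+\eta)V(s)/\eta\le2\eta$. The system
\[
z\ge0,\qquad\sum_iz_{s,i}=1\ \ \forall s,\qquad
\sum_{s,i}z_{s,i}v_{s,i}=C(x)
\]
is feasible. At a vertex, at most $k$ states $s$ have a fractional row
$z_{s,\cdot}$. Assign each of these an arbitrary index $i(s)$, and assign every
other state the index given by $z$. This adds at most $2k\eta$ to each
criterion.

The output policy starts rigid. When it becomes fluid at $s$, it stores $i(s)$
and follows $\pi_{i(s)}$ from then on. It has $k+1=d+2$ memory states, and each
cost is at most $(1+2\eta)(1+k\eta)+2k\eta$. Take $\eta=\Theta(\epsilon/k)$.
\end{proof}

\subsection{Failures That Do Not End the Run}\label{sec:cont}

The model of \cite{ak} also lets a run go on after a failure. The hardness
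results apply to it unchanged, since terminal failures are a special case. The
two schemes extend to it whenever the agent observes its failures. This is so,
for example, if every state is either safe or risky.

With one constraint, treat the first failure as terminal and charge it the
least unconstrained cost-to-go. This preserves the risk of $\pi^*$ and does not
increase its cost. One additional memory state lets the output follow an
unconstrained optimal policy after a failure. We obtain three memory states in
quasi-polynomial time, and four in polynomial time. With $d$ constraints, add
the set of violated criteria to the state, as is done with one flag in
\cite{schmid}, and charge only first violations. For fixed $d$,
Theorem~\ref{th:ptas} then gives a polynomial-time scheme with $(d+2)2^d$
memory states.

\section{Conclusion}

For deterministic Markov policies, weighted sums give the best approximation
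factors available in polynomial time, unless P${}={}$NP. With one constraint,
one bit of memory is enough to approach the ILP optimum, and three memory
states do so in polynomial time. The schemes establish what is possible; their
exponents are too large for direct use. We do not know whether one bit suffices
in polynomial time, or for two or more constraints. The latter would follow
from a version of Theorem~\ref{th:pure} for more than two criteria. Our schemes
also do not cover failures that are both unobserved and non-terminal.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
We use the following consequence of \cite{as}. For every constant $\zeta>0$,
given a graph and an integer $\nu\ge1$, it is NP-hard to distinguish whether
the graph has an independent set of size $\nu$ or has none larger than
$\zeta\nu$. Put $\ell=\lceil\ln(1/\epsilon)\rceil$ and
$\zeta=\epsilon/(\ell+1)$. Let the graph have $n\ge\nu$ vertices and edges
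$e_1,\dots,e_m$, with $m\ge1$. Set
\[
\gamma=\epsilon/m,\quad\rho=\epsilon\gamma,\quad q=\rho\nu/n,\quad
R=\lceil\ell/q\rceil .
\]
Then $q\le\rho\le\epsilon$, $Rq\le\ell+1$ and $(1-q)^R\le\epsilon$.

\emph{Construction.} A run ends in one of the outcomes $o_0,\dots,o_d$ or in a
\emph{crash}. Outcome $o_j$ charges $1$ to criterion $j$, and a crash charges
$1$ to every criterion. There are no other costs. For $j\ge1$, we regard a
charge as a failure of type $j$, so this is a CC-SSP with terminal failures.

There are stages $i=0,\dots,R-1$. Divide $[0,1)$ into consecutive half-open
intervals of lengths $p_0,\dots,p_d$. The \emph{exit} of stage $i$ is $o_j$,
where the $j$th interval contains $1-(1-q)^i$. Stage $i$ has a hub $H_i$,
junctions $J_1,\dots,J_m$, and a crossing $(l,v)$ for each $l$ and each
$v\in e_l$. Write $J_{m+1}=H_{i+1}$. The \emph{track} of a vertex $v$ lists its
crossings in increasing order of $l$, followed by the exit. The transitions are
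as follows.
\begin{itemize}
\item The hub leads to $J_1$ with probability $1-\rho$, and to the first
element of each track with probability $\rho/n$.
\item At $J_l$, the agent chooses $v\in e_l$ and moves to $(l,v)$.
\item At $(l,v)$, the action \emph{return} leads to $J_{l+1}$. The action
\emph{follow} crashes with probability $\gamma$, and otherwise leads to the
next element of the track of $v$.
\end{itemize}
The last hub $H_R$ leads to $o_0$. Place $J_l$ at $2l-1$ steps after its hub
and $(l,v)$ at $2l$ steps, and insert waiting states where needed. The instance
is then layered and has polynomial size.

\emph{Completeness.} Let $U$ be an independent set of size $\nu$. At each
junction, choose an endpoint outside $U$. At $(l,v)$, follow if $v\in U$ and
return otherwise. A run misses the next hub exactly when it is sent to the
track of a vertex of $U$. This happens in stage $i$ with probability
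$q(1-q)^i\le q$. By the choice of exits, these probabilities sum to at most
$p_j+q$ over the stages with exit $o_j$. A run follows at most $m$ times, so it
crashes with probability at most $\gamma m=\epsilon$. It reaches $H_R$ with
probability at most $\epsilon$. Hence $C^j\le p_j+3\epsilon$.

\emph{Soundness.} Suppose that no independent set is larger than $\zeta\nu$,
and fix a deterministic Markov policy. In each stage, the policy determines a
single route from $J_1$, apart from crashes. There are three types of stage.
The probabilities below are conditional on reaching the hub.
\begin{enumerate}
\item The route reaches the next hub without following. It then visits every
junction, and the endpoints that it chooses form a vertex cover. A run on the
track of a cover vertex crashes or returns, at the latest at a crossing of the
route. After returning, it is on the route. So only the tracks of an
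independent set can lead to the exit, and the exit probability is at most
$\rho\zeta\nu/n=\zeta q$.
\item The route reaches the next hub and follows at least once. The exit
probability is at most $\rho=\epsilon\gamma$, while the crash probability is at
least $(1-\rho)\gamma\ge\gamma/2$.
\item The route reaches the exit. The next hub is then reached with probability
at most $\rho$.
\end{enumerate}
Let $o_j$ be the exit of the first stage of type 3, and let $j=0$ if there is
none. A run that is not charged under criterion $j$ must exit in a stage of
type 1 or 2, or pass the first stage of type 3. Exits of type 1 have total
probability at most $R\zeta q\le\epsilon$. Exits of type 2 have total
probability at most $2\epsilon$ times the probability of a crash, and so at
most $2\epsilon$. The last event has probability at most $\rho\le\epsilon$.
Thus $C^j\ge1-4\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}

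\begin{proof}
Build an And-Or tree by halving the horizon. An Or node consists of a dyadic
interval of steps and a vertex of $G_K$ at each of its ends. The root is the
whole horizon with the two ends of a plan. If the interval has more than one
step, the node has an And child for each vertex of the middle level. That child
has the two halves as its Or children. If the interval has one step, the node
has a leaf child for each edge between its ends. The tree has size
$(N/\eta)^{O((K+k)L)}$.

Consider the following LP. Each node $q$ has a weight $\omega_q\ge0$, and the
root has weight $1$. The weights of the children of an Or node sum to its
weight. Both children of an And node have its weight. Each leaf $q$ has a
variable $(y,f)$ in $\omega_q$ times the polytope of its edge. For \emph{every}
node $q$ and every site, the total load of the leaf variables in the subtree of
$q$ is at most $B\omega_q$. A plan with loads at most $B$ gives a feasible
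solution with weights in $\{0,1\}$.

Solve the LP and sample downward from the root. At an Or node, choose one child
in proportion to the weights. At an And node, treat the two children
independently. At a leaf $q$, use $(y,f)/\omega_q$. The result is always a
plan.

Fix a site. Given that $q$ is chosen, let $\Lambda_q$ be the sampled load in
its subtree divided by $B$. Its mean $\mu_q$ is at most $1$ by the LP. Put
$\lambda=\ln(1+1/L)\ge1/(2L)$, $a_0=1/L$ and $a_{i+1}=a_i+a_i^2/4$. We claim
that if the interval of $q$ has $2^i$ steps, then
\[
\mathbb E\,e^{\lambda\Lambda_q}\le1+a_i\mu_q .
\]
At a leaf, $\Lambda_q=\mu_q\in[0,1]$, and the claim follows from convexity. At
an Or node, it follows by averaging over the children. At an And node with
$2^{i+1}$ steps, the means of the children satisfy $\mu'+\mu''=\mu_q\le1$.
Independence gives the bound
\[
(1+a_i\mu')(1+a_i\mu'')\le1+a_i\mu_q+a_i^2\mu_q^2/4\le1+a_{i+1}\mu_q .
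\]
This proves the claim.

By induction, $a_i\le1/L+i/L^2\le2/L$ for $i\le L$. The expectation at the root
is therefore at most $3$. By Markov's inequality, the load exceeds
$2LB\ln(6N)$ with probability at most $1/(2N)$. There are at most $N$ sites, so
a sample meets all the bounds with probability at least $1/2$. We check the
loads and repeat until it does.
\end{proof}

\end{document}
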